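# Riesz Representers without a Hypothesis Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adversarial estimation of a Riesz representer uses two function spaces: a test space, and a hypothesis space that must approximate the representer. We show that the Riesz equation can be solved without the second. We add the query point to a subsample, solve the adversarial problem with one free weight per point, and average over subsamples. For an arbitrary bounded representer, the resulting function satisfies the population Riesz equation, uniformly over the tests, at the rate of their critical radius. There is no approximation error and no additional logarithm. For the average treatment effect this rate is minimax optimal for every class of tests on the covariates. If the representer has only $p$ moments, the optimal worst-case rate is the critical radius to the power $(p-1)/(p+1)$. The construction also corrects any given estimator against many test spaces at once, while raising its root mean squared error by only $O(n^{-1/2})$. We give applications to debiasing with unlabeled data and to asset pricing.

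## 1 Introduction

Treatment effects, policy effects and asset prices are linear functionals $\theta(f)=\mathbb E[m(Z;f)]$, where $f$ is a function of a subvector $X$ of the data $Z$. When such a functional is continuous in mean square, it has a Riesz representer $a_0$:

$$\theta(f)=\langle a_0,f\rangle:=\mathbb E[a_0(X)f(X)].\tag{1}$$

Chernozhukov, Newey, Singh and Syrgkanis [9] estimate $a_0$ through a game between a hypothesis space $\mathcal A$ and a test space $\mathcal F$:

$$\min_{a\in\mathcal A}\max_{f\in\mathcal F}\ \mathbb E_n\big[m(Z;f)-a(X)f(X)-f(X)^2\big].$$

Often all that is needed of the estimate is that it can replace $a_0$ in (1) for $f\in\mathcal F$. Remark 4 of [9] measures this by the weak metric

$$\|a-a_0\|_{\mathcal F}^2:=\sup_{f\in\mathcal F}\ \langle a-a_0,f\rangle-\tfrac14\|f\|_2^2 .$$

The bounds in that remark and in Appendix C of [9] pay for $\mathcal A$ twice, through its approximation error and through its complexity. Both costs disappear if each observation gets its own weight [14, 18]. The output is then a list of numbers that satisfies (1) on one sample, with no such guarantee on new observations.

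We ask whether this choice is forced. *Can one learn a function that satisfies the Riesz equation in the population, at the fast rate, knowing nothing about the form of $a_0$?*

One can. We construct $\hat a$ such that, for every bounded $a_0$, with probability (w.p.) $1-\zeta$,

$$\|\hat a-a_0\|_{\mathcal F}=O\left(\delta_n+\sqrt{\frac{\log(e/\zeta)}{n}}\right),$$

where $\delta_n$ is the critical radius of $\mathcal F$ and $m\circ\mathcal F:=\{m(\cdot;f):f\in\mathcal F\}$. The test space need not be convex. The proof rests on an exact identity: the out-of-bag error of our estimator equals the in-sample error of the weights from which it is built. No complexity or stability condition on the weights is needed.

We prove that the rate is optimal, and we find the sharp rate for unbounded representers. We also show that the two usual routes fail. Estimators in the span of the tests, and bounds that pay for a fixed hypothesis space, can both stall at $n^{-1/4}$ where our rate is nearly $n^{-1/2}$.

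Finally, the guarantee can be added to any pilot estimator. The root mean squared error of the pilot is kept with leading constant one, however complex the test spaces are.

### 1.1 Applications: Debiasing and Discount Factors

**Debiasing with unlabeled data.** For a regression $g_0$ with estimate $\hat g$, the debiased estimator of $\theta(g_0)$ has bias $\langle a_0-\hat a,\hat g-g_0\rangle$. Learning $\hat a$ requires no outcomes. Suppose there are $n$ unlabeled and $\ell\le n$ labeled observations, and the regression class is correctly specified. We obtain error $\ell^{-1/2}+\delta_n\delta_\ell$ with no model for $a_0$, and show that the product cannot be improved in general (Section 6).

**Pricing out of sample.** Let $f(X)$ be the payoff of a strategy and $m(Z;f)$ its price. Then $a_0$ is a stochastic discount factor, and the weak metric extends the Hansen–Jagannathan distance [15] to nonlinear families of strategies. A discount factor must be defined at states that have not yet occurred, so in-sample weights do not supply one. Suppose periods are i.i.d. and some bounded discount factor exists. Our estimate then misprices every $f\in\mathcal F$ by $O(\delta_n\|f\|_2+\delta_n^2)$, up to the confidence term, without a factor model.

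### 1.2 Related Work

**Estimators of the representer.** Lasso [8], Riesz regression [7] and the adversarial estimator [9] return functions. Their rates require that a tractable class approximate $a_0$. We take our criterion and metric from [9].

**In-sample weights.** Hirshberg and Wager [18] balance a convex class on the sample. Gu, Yin, Cai and Fan [14] balance a nonconvex difference class with bounded free weights and a quadratically penalized adversary. Our in-sample rule is essentially theirs. For a scalar parameter they obtain the rate $n^{-1/2}+\epsilon_g+\delta_n^2$, where $\epsilon_g$ is the approximation error of the regression, and they prove it optimal in the partially linear model. See [13, 20] for that model with two learners. Our contribution is to turn any such weights into a function with a population guarantee of the same order.

**Multiaccuracy.** When $m(Z;f)=Yf(X)$, equation (1) is multiaccuracy [17, 23]. Importance weights are treated in [12]. Our boosting rule and its potential argument come from this literature. Sample complexity for infinite classes is characterized up to polynomial factors in the accuracy in [21, 22]. The error in [25] is nearly linear in the global Rademacher complexity of a derived class. Our bounds are localized, are tight up to constants, and cover general functionals.

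**Leave-one-out prediction and bagging.** Adding the query point to the sample is the idea behind the predictors of [11, 16]. Bagging and out-of-bag evaluation are due to Breiman [5], and the use of convexity to average dependent subsample statistics is due to Hoeffding [19]. High-probability conversions of leave-one-out guarantees are known for scalar losses [1, 10]. Our loss has a supremum outside the expectation over $X$, so it is not an average of pointwise losses.

## 2 Bagged Adversarial Estimator

A *test space* is a class $\mathcal F$ of $[-1,1]$-valued functions on which (1) holds, such that $tf\in\mathcal F$ whenever $f\in\mathcal F$ and $|t|\le1$. We observe $n\ge2$ i.i.d. copies of $Z$. The letters $c,C$ denote positive universal constants. Suprema and estimators are assumed measurable.

Let $k=\lfloor(n+1)/3\rfloor$, so that $k\ge n/4$. The first $k$ observations give

$$\theta_k(f):=\frac1k\sum_{i=1}^k m(Z_i;f).$$

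Let $I$ index the next $2k-1$ observations. For a multiset $S$ of $k$ points, write $\mathbb E_S$ for the average over $S$ and $\|\cdot\|_S$ for the empirical $\ell_2$ norm.

Fix $M\ge1$. A *weighting rule* assigns to each such $S$ a function $\gamma_S:S\to[-M,M]$. It may depend on the data only through $\theta_k$ and the unordered multiset $S$. Its in-sample loss is $L_S(\gamma_S)$, where

$$L_S(\gamma):=\sup_{f\in\mathcal F}\ \theta_k(f)-\mathbb E_S[\gamma f+f^2].$$

The *adversarial rule* minimizes $L_S$ over all $\gamma:S\to[-M,M]$, taking the minimizer of least norm. This is a convex problem for any $\mathcal F$.

Throughout, $T$ ranges over the subsets of $I$ of size $k-1$, and $U$ over those of size $k$. In subscripts, an index set stands for its multiset of covariates. Given a rule, define

$$a_T(x):=\gamma_{\{X_i:\,i\in T\}+\{x\}}(x),\qquad \hat a(x):=\operatorname*{avg}_T\,a_T(x).\tag{2}$$

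Thus $a_T(x)$ is the weight that $x$ would receive if it joined the bag $T$.

**Lemma 1** (Out-of-Bag Identity). *For every rule, every sample and every function $\Phi$,*

$$\operatorname*{avg}_T\ \mathbb E_{I\setminus T}\big[\Phi(X,a_T(X))\big]=\operatorname*{avg}_U\ \mathbb E_U\big[\Phi(X,\gamma_U(X))\big].$$

*Proof.* The left side is a uniform average over pairs $(T,i)$ with $i\in I\setminus T$. The right side is a uniform average over pairs $(U,i)$ with $i\in U$. The map $(T,i)\mapsto(T\cup\{i\},i)$ is a bijection between them, and $a_T(X_i)=\gamma_{T\cup\{i\}}(X_i)$. ∎

**Remark 1** (Reading the weak metric). If $\|e\|_{\mathcal F}\le\rho$ with $\rho>0$, then

$$|\langle e,f\rangle|\le\rho\|f\|_2+\rho^2\qquad\text{for all }f\in\mathcal F.\tag{3}$$

To see this, test with $\pm tf$ for $t=\min\{1,2\rho/\|f\|_2\}$. Also, $\|e\|_{\mathcal F}^2\le\min\{\|e\|_2^2,\|e\|_1\}$.

## 3 Convergence Rates

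We use mean-squared continuity, as in [9].

**ASSUMPTION 1.** *For all $f\in\mathcal F$, $|m(Z;f)|\le M$ and $\mathbb E[m(Z;f)^2]\le M^2\|f\|_2^2$.*

With independent uniform signs $\sigma_i$, let

$$\mathcal R_n(r;\mathcal F):=\mathbb E\sup_{f\in\mathcal F:\|f\|_2\le r}\Big|\frac1n\sum_{i=1}^n\sigma_if(X_i)\Big|.$$

The critical radius of $\mathcal F$ is the infimum of the $r>0$ with $\mathcal R_n(r;\mathcal F)\le r^2$ [2, 26]. Let $\delta_n>0$ be any number such that

$$\mathcal R_n(\delta_n;\mathcal F)\le\delta_n^2,\qquad \mathbb E\sup_{f\in\mathcal F:\|f\|_2\le\delta_n}\Big|\frac1n\sum_{i=1}^n\sigma_i\,m(Z_i;f)\Big|\le M\delta_n^2.\tag{4}$$

Under Assumption 1, any positive upper bound on the critical radii of $\mathcal F$ and $M^{-1}(m\circ\mathcal F)\subseteq m\circ\mathcal F$ qualifies. Put

$$\delta^2:=\delta_n^2+\frac{\log(e/\zeta)}n.$$

**Theorem 2.** *Let Assumption 1 hold.*

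*(a) For any weighting rule, w.p. $1-\zeta$,*

$$\|\hat a-a_0\|_{\mathcal F}^2\le9\operatorname*{avg}_U L_U(\gamma_U)+CM^2\delta^2.$$

*(b) For the adversarial rule, w.p. $1-\zeta$,*

$$\|\hat a-a_0\|_{\mathcal F}\le3\epsilon_M+CM\delta,\qquad\epsilon_M:=\inf_{\|a\|_\infty\le M}\|a-a_0\|_{\mathcal F}.$$

*In particular, $\|\hat a-a_0\|_{\mathcal F}\le CM\delta$ whenever $|a_0|\le M$.*

The infimum runs over all bounded measurable functions, yet only the complexity of the tests appears. The overlap and density ratio conditions in Appendix B.1 of [9] give bounded representers, so $\epsilon_M=0$ in those examples for a suitable constant $M$. Otherwise only the tails of $a_0$ matter.

**Corollary 3** (Unbounded Representers). *Let Assumption 1 and (4) hold with constant $M_0\ge1$. Suppose $\|a_0\|_p\le M_0$ for some $p\ge2$, and $\delta\le1$. The adversarial rule with $M=M_0\delta^{-2/(p+1)}$ satisfies, w.p. $1-\zeta$,*

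$$\|\hat a-a_0\|_{\mathcal F}\le CM_0\,\delta^{(p-1)/(p+1)}.$$

**Remark 2** (Range constraints). If $a_0$ takes values in a known closed subinterval of $[-M,M]$, we may restrict the weights to it. The proofs are unchanged and $\hat a$ takes values in that interval. In particular, estimated discount factors can be kept nonnegative.

### 3.1 Correcting a Pilot Estimator

Let $\tilde a$ be a pilot with $|\tilde a|\le M$, fixed or trained on independent data. Let $\mathcal F_1,\dots,\mathcal F_J$ be test spaces satisfying Assumption 1, with radii $\delta_{n,j}$ as in (4). For a sufficiently large universal constant $C_0$, set

$$\tau_j:=C_0M^2\left(\delta_{n,j}^2+\frac{\log(enJ/\zeta)}n\right).$$

The *boosting rule* computes $\gamma_S$ as follows:

- Start from $\gamma=\tilde a$ on $S$.
- If some $f\in\mathcal F_j$ has $\theta_k(f)-\mathbb E_S[\gamma f+f^2]>3\tau_j$, replace $\gamma$ by $\gamma+f$ clipped to $[-M,M]$. The choice of $(j,f)$ is deterministic and ignores the order of $S$.
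- Repeat until no such $f$ exists or $n$ updates have been made.

**Theorem 4.** *If $|a_0|\le M$, the estimator (2) with the boosting rule satisfies, w.p. $1-\zeta$,*

$$\|\hat a-a_0\|_{\mathcal F_j}\le C\sqrt{\tau_j}\quad\text{for all }j,\qquad\quad\|\hat a-a_0\|_2\le\|\tilde a-a_0\|_2+CM\sqrt{\frac{\log(e/\zeta)}n}.$$

The first bound does not involve the pilot, and the second does not involve the test spaces. Taking the estimator of [9] as pilot keeps its mean squared error rate and removes the approximation error from its weak metric rate.

### 3.2 Lower Bounds

Consider the average treatment effect (ATE): $Z=X=(D,W)$ and $m(Z;f)=f(1,W)-f(0,W)$. Let $\mathcal P$ contain all laws with propensity score in $[1/4,3/4]$.

**Theorem 5** (The Critical Radius Is the Minimax Rate). *Let $\mathcal H$ be any class of functions of $W$ that is closed under multiplication by scalars in $[-1,1]$ and has $\sup_{h,w}|h(w)|=1$. Let $\mathcal F=\{f:f(0,\cdot),f(1,\cdot)\in\mathcal H\}$. Let $\bar\delta_n$ be the supremum of the critical radius of $\mathcal H$ over all laws of $W$. Then*

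$$c\,\bar\delta_n^2\le\inf_{\hat a}\sup_{P\in\mathcal P}\mathbb E\|\hat a-a_0\|_{\mathcal F}^2\le C\,\bar\delta_n^2.$$

The constants do not depend on $\mathcal H$, and no entropy or Donsker condition is imposed. The exponent in Corollary 3 is also sharp.

**Theorem 6.** *Let $p\ge2$ and $4/\sqrt n\le r\le1$. There are a functional, a test space and a family of laws such that Assumption 1 and (4) hold with $M=2$ and $\delta_n=r$, each representer has $\|a_0\|_p\le2$, and*

$$\inf_{\hat a}\sup_P\mathbb E\|\hat a-a_0\|_{\mathcal F}^2\ge c\,r^{2(p-1)/(p+1)}.$$

So square integrability of the representer gives, in the worst case, exactly the cube root of the critical radius.

**Proposition 7** (Two $n^{-1/4}$ Barriers). *Let $n\ge25$.*

*(a) There are a one-dimensional test space, a functional and two laws, with $|a_0|\le M=2$ and $\delta_n=n^{-1/2}$, such that the following holds. Every estimator with values in $\operatorname{span}(\mathcal F)$ has $\|\hat a-a_0\|_{\mathcal F}\ge cn^{-1/4}$ w.p. at least $1/8$ under one of the laws.*

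*(b) There are a law of $X$, a test space and a moment function, with $M=1$ and $\delta_n=O(\sqrt{\log n/n})$, for which every $\pm1$-valued function is a possible representer. If a class $\mathcal A$ contains an element within weak distance $\epsilon$ of each of them, then $\epsilon+\mathcal R_n(\infty;\mathcal A)\ge cn^{-1/4}$.*

Part (a) covers penalized linear estimators whose dictionary is the test space. In that example the minimal representer lies in the span of the tests, but a rate-optimal estimator must leave the span.

## 4 Example Test Spaces

A test space of pseudo-dimension $V\ge1$ has critical radius $O(\sqrt{V\log n/n})$, by the entropy integral bound [26, Chapters 13–14]. Theorem 2 gives:

**Corollary 8.** *Let Assumption 1 hold with $|a_0|\le M$, and let $\mathcal F$ and $m\circ\mathcal F$ have pseudo-dimension at most $V$. With the adversarial rule, w.p. $1-\zeta$,*

$$\|\hat a-a_0\|_{\mathcal F}\le CM\sqrt{\frac{V\log n+\log(e/\zeta)}n}.$$

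**Sparse linear functions.** Let $\mathcal F$ consist of the $s$-sparse combinations of $N$ features that are bounded by one. By linearity $m\circ\mathcal F$ is also $s$-sparse, so $V=O(s\log(eN))$. The representer need not be sparse or linear, and there is no eigenvalue condition.

**Neural networks.** ReLU networks with $N$ parameters and $L$ layers have $V=O(NL\log N)$ [3]. For the ATE, $m\circ\mathcal F$ consists of networks with $O(N)$ parameters. The bound holds for every measurable propensity score that satisfies overlap.

## 5 Computation

The average in (2) has exponentially many terms, but a random selection suffices.

**Proposition 9.** *Let $\hat a_B$ be the average of $a_T$ over $B$ independent uniform draws of $T$. Given the data, w.p. $1-\zeta$,*

$$\|\hat a_B-\hat a\|_2\le CM\sqrt{\log(e/\zeta)/B}.$$

*For $B=n$, Theorems 2 and 4 hold for $\hat a_B$ with larger constants. The coefficient of $\|\tilde a-a_0\|_2$ remains one.*

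Both rules access $\mathcal F$ only through an oracle that maximizes $\theta_k(f)-\mathbb E_S[\gamma f+f^2]$. This is the $f$-player's problem in Section 5.4 of [9]. For the adversarial rule, the oracle supplies subgradients of a convex program in at most $k$ variables. For the boosting rule, one evaluation of $\hat a_B$ takes $O(BnJ)$ oracle calls.

The statistical gain has a computational price. The estimator keeps its training sample and recomputes weights for each query. As in [9], the oracle itself may be a nonconvex problem.

## 6 Debiasing with Unlabeled Data

Let $g_0(x)=\mathbb E[Y\mid X=x]$ with $|Y|\le1$, and let $\theta_0=\theta(g_0)$. Let $\hat g$ take values in a class $\mathcal G$ bounded by $1/2$, and set

$$\epsilon_g=\inf_{g\in\mathcal G}\|g-g_0\|_2,\qquad\mathcal F=\{t(g-g'):g,g'\in\mathcal G,\ |t|\le1\}.$$

Assume that $m$ does not involve $Y$, and that (1) and mean-squared continuity hold on the span of $\mathcal G\cup\{g_0\}$. Compute $\hat a$ from $n$ unlabeled observations under the conditions of Theorem 4, with $J=1$ and tolerance $\tau$. Let $\rho$ be its bound on $\|\hat a-a_0\|_2$. On $\ell$ labeled observations independent of $(\hat a,\hat g)$, form

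$$\hat\theta=\mathbb E_\ell\big[m(Z;\hat g)+\hat a(X)(Y-\hat g(X))\big].$$

**Corollary 10.** *Given $(\hat a,\hat g)$, the variance of $\hat\theta$ is at most $CM^2/\ell$. Its conditional bias is, w.p. $1-\zeta$, at most*

$$C\big(\sqrt\tau\,\|\hat g-g_0\|_2+\tau\big)+\rho\,\epsilon_g\tag{5}$$

*in absolute value. Now fix $P$ and $M$, let $n\ge\ell\to\infty$, and take $\zeta=1/n$. If (5) is $o_p(\ell^{-1/2})$ and $\tilde a,\hat g$ are $\ell_2$-consistent, then*

$$\sqrt\ell\,(\hat\theta-\theta_0)\to_d N\Big(0,\operatorname{Var}\big(m(Z;g_0)+a_0(X)(Y-g_0(X))\big)\Big).$$

Suppose $\|\hat g-g_0\|_2=O_p(\epsilon_g+\delta_\ell)$, as for least squares on $\ell$ further observations, and $\sqrt{\log n/n}\le\delta_n\le\delta_\ell$. Then

$$|\hat\theta-\theta_0|=O_p\big(\ell^{-1/2}+\delta_n\delta_\ell+(\rho+\delta_n)\epsilon_g\big).$$

The usual product bound on the bias is $\rho(\epsilon_g+\delta_\ell)$. Here the error of the pilot multiplies only $\epsilon_g$. With $n=\ell$ and $\tilde a=0$, the ordinary debiased estimator attains the rate of [14]. With $n\gg\ell$, the term $\delta_\ell^2$ in that rate falls to $\delta_n\delta_\ell$.

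For a class of $N+1$ functions, Bernstein's inequality allows $\delta_n=O(\sqrt{\log N/n})$. The product is then of order $\log N/\sqrt{n\ell}$ when $N\ge n$. A mixture argument in the style of [6] shows that this is unavoidable.

**Proposition 11.** *Let $n\ge\ell\ge\log N$ and $N\ge2$. There are a class $\mathcal G$ of $N+1$ functions and a family of ATE models, with $g_0\in\mathcal G$ and propensities in $[1/4,3/4]$, such that the following holds. Every estimator based on $\ell$ labeled and $n$ unlabeled observations has error at least $c\log N/\sqrt{n\ell}$, w.p. at least $3/8$, under some model.*

## A Proofs from Section 3

### A.1 Concentration Lemmas

Let $\mathbb E_k$ be an average over $k$ i.i.d. observations. Besides symmetrization, we use two standard inequalities.

- *Contraction* [24, Theorem 4.12]. Applying $K$-Lipschitz maps that vanish at zero to the coordinates multiplies $\mathbb E\sup_t|\sum_i\sigma_it_i|$ by at most $2K$.
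- *Talagrand's inequality* [4]. Suppose $|\phi|\le b$ and $\mathbb E\phi^2\le v^2$ throughout a class, and let $G=\sup_\phi|(\mathbb E_k-\mathbb E)\phi|$. Then $G\le2\mathbb EG+C(v\sqrt{u/k}+bu/k)$ w.p. $1-e^{-u}$.

**Lemma 12.** *Let finitely many random variables satisfy $\Pr(V_\alpha>A+Bu)\le e^{-u}$ for all $u\ge1$, where $B>0$. Whatever their dependence, their average satisfies $\Pr(\bar V>A+5Bu)\le e^{-u}$ for all $u\ge1$.*

*Proof.* The variables $W_\alpha=(V_\alpha-A-B)/B$ have $\Pr(W_\alpha>u)\le e^{-u}$ for $u\ge0$, so $\mathbb Ee^{W_\alpha/2}\le2$. By convexity, $\mathbb Ee^{\bar W/2}\le2$. Hence $\bar W\le2u+2\log2$ w.p. $1-e^{-u}$. Finally, $1+2u+2\log2\le5u$. ∎

Call $V$ *small* if $\Pr\big(V>CM^2(\delta_n^2+u/n)\big)\le e^{-u}$ for all $u\ge1$, with $C$ universal. By Lemma 12, an average of small variables with a common constant is small. So is a sum of three small variables.

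**Lemma 13.** *Fix a function $a$ with $|a|\le M$. For each of the choices $\phi_f=m(\cdot;f)$, $\phi_f=af$ and $\phi_f=f^2$, the variable*

$$V=\sup_{f\in\mathcal F}\ |(\mathbb E_k-\mathbb E)\phi_f|-\tfrac1{16}\|f\|_2^2$$

*is small. We denote the three variables by $V^m$, $V^a$ and $V^{\rm sq}$, with a subscript for the sample.*

*Proof.* For $r\ge\delta_n$, let $G(r)=\sup_{\|f\|_2\le r}|(\mathbb E_k-\mathbb E)\phi_f|$. By rescaling $f$, the two complexities in (4) at radius $r$ are at most $\delta_nr$ and $M\delta_nr$. By Jensen's inequality, passing from $n$ to $k$ observations multiplies them by at most $n/k\le4$. Symmetrization and contraction give $\mathbb EG(r)\le CM\delta_nr$ in all three cases.

We also have $|\phi_f|\le M$ and $\mathbb E\phi_f^2\le M^2r^2$. So w.p. $1-e^{-u}$,

$$G(r)\le CM\big(\delta_nr+r\sqrt{u/n}+u/n\big).$$

Take $r=KM\sqrt{\delta_n^2+u/n}$, with $K\ge1$ a universal constant large enough that the right side is at most $r^2/16$.

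On this event, if $\|f\|_2>r$, apply the bound to $rf/\|f\|_2\in\mathcal F$. The deviation of $\phi_f$ is at most $r\|f\|_2/16$ in the two linear cases, and at most $\|f\|_2^2/16$ in the quadratic case. Every deviation is therefore at most $\max\{r^2,\|f\|_2^2\}/16$, and $V\le r^2/16$. ∎

### A.2 Proof of Theorem 2 and Corollary 3

**Decomposing the error.** Lemma 1 with $\Phi(x,v)=vf(x)$ gives, for every $f\in\mathcal F$,

$$\langle a_0-\hat a,f\rangle=\big(\theta(f)-\theta_k(f)\big)+\operatorname*{avg}_U\big(\theta_k(f)-\mathbb E_U[\gamma_Uf]\big)+\operatorname*{avg}_T\,(\mathbb E_{I\setminus T}-\mathbb E)[a_Tf].\tag{6}$$

Here $\mathbb E[a_Tf]$ means $\langle a_T,f\rangle$.

**Bounding the three terms.** The first term is at most $\|f\|_2^2/16+V^m$.

For the second, evaluate the supremum defining $L_U$ at $f/9$:

$$\theta_k(f)-\mathbb E_U[\gamma_Uf]\le9L_U(\gamma_U)+\tfrac19\mathbb E_Uf^2\le9L_U(\gamma_U)+\tfrac18\|f\|_2^2+V_U^{\rm sq}.$$

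The third term is at most $\|f\|_2^2/16+\operatorname{avg}_TV^{a_T}_{I\setminus T}$. Condition on the first $k$ observations and on those in $T$. Then $a_T$ is a fixed function bounded by $M$, and $I\setminus T$ indexes $k$ fresh observations. Thus each $V^{a_T}_{I\setminus T}$ is small by Lemma 13.

Add the three bounds, subtract $\|f\|_2^2/4$, and take the supremum over the symmetric class $\mathcal F$:

$$\|\hat a-a_0\|_{\mathcal F}^2\le9\operatorname*{avg}_UL_U(\gamma_U)+V^m+\operatorname*{avg}_UV_U^{\rm sq}+\operatorname*{avg}_TV^{a_T}_{I\setminus T}.$$

The sum of the last three terms is small by Lemma 12. This proves (a).

**Bounding the in-sample loss.** For any fixed $a_*$ with $|a_*|\le M$,

$$\theta_k(f)-\mathbb E_U[a_*f+f^2]\le\langle a_0-a_*,f\rangle-\tfrac{13}{16}\|f\|_2^2+V^m+V_U^{a_*}+V_U^{\rm sq}.$$

Therefore

$$L_U(a_*)\le\|a_*-a_0\|_{\mathcal F}^2+V^m+V_U^{a_*}+V_U^{\rm sq}.\tag{7}$$

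Choose $a_*$ with $\|a_*-a_0\|_{\mathcal F}^2\le\epsilon_M^2+1/n$. The adversarial rule has $L_U(\gamma_U)\le L_U(a_*)$. Averaging (7) over $U$ shows that $\|\hat a-a_0\|_{\mathcal F}^2-9\epsilon_M^2$ is small. This proves (b).

**Truncating the representer.** For Corollary 3, note that Assumption 1 and (4) persist when $M_0$ is enlarged to $M$. Clipping $a_0$ at level $M$ gives

$$\epsilon_M^2\le\mathbb E\big[|a_0|1\{|a_0|>M\}\big]\le M_0^pM^{1-p}=M_0\,\delta^{2(p-1)/(p+1)}.$$

Also $M\delta=M_0\delta^{(p-1)/(p+1)}$. Apply (b). ∎

### A.3 Proof of Theorem 4

**Most bags are good.** Write $L_{U,j}$ for the loss against $\mathcal F_j$. Call $U$ good if $L_{U,j}(a_0)\le\tau_j$ for all $j$. By (7) with $a_*=a_0$ and a union bound, a given $U$ is bad w.p. at most $\zeta/(3n)$ when $C_0$ is large. By Markov's inequality, w.p. $1-\zeta/3$ the fraction of bad sets is at most $1/n$. We work on this event.

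**Boosting on a good bag.** Let $U$ be good, and let $f\in\mathcal F_j$ trigger an update. Evaluating the supremum in $L_{U,j}(a_0)$ at $f/2$ gives

$$\theta_k(f)-\mathbb E_U[a_0f]\le2\tau_j+\tfrac12\mathbb E_Uf^2.$$

Subtracting this from the update condition gives $\mathbb E_U[(a_0-\gamma)f]>\tau_j+\frac12\mathbb E_Uf^2$. Hence

$$\|\gamma+f-a_0\|_U^2<\|\gamma-a_0\|_U^2-2\tau_j,$$

and clipping can only reduce the left side. The squared distance starts at no more than $4M^2$, and $2\tau_j\ge4M^2/n$ if $C_0\ge2$. So fewer than $n$ updates occur, and the rule stops with

$$L_{U,j}(\gamma_U)\le3\tau_j\ \text{ for all }j,\qquad\|\gamma_U-a_0\|_U\le\|\tilde a-a_0\|_U.$$

**Weak metric.** Every bag has $L_{U,j}(\gamma_U)\le2M$. Thus $\operatorname{avg}_UL_{U,j}(\gamma_U)\le3\tau_j+2M/n\le4\tau_j$. Apply Theorem 2(a) to each $\mathcal F_j$ with failure probability $\zeta/(3J)$.

**Mean squared error.** For a fixed $e$ with $|e|\le2M$ and $u\ge1$, Bernstein's inequality gives, w.p. $1-e^{-u}$,

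$$|\mathbb E_ke^2-\|e\|_2^2|\le C\big(M\|e\|_2\sqrt{u/n}+M^2u/n\big).$$

For $x,y\ge0$ we have $|x-y|\le\min\{|x^2-y^2|/y,\ |x^2-y^2|^{1/2}\}$. Use the first bound if $\|e\|_2\ge M\sqrt{u/n}$, and the second otherwise. This yields

$$\big((\mathbb E_ke^2)^{1/2}-\|e\|_2\big)^2\le CM^2u/n.$$

Apply this conditionally to $e=a_T-a_0$ on $I\setminus T$, and to $e=\tilde a-a_0$ on $U$. By Lemma 12, w.p. $1-\zeta/3$ both averages of squared deviations are at most $\eta^2:=CM^2\log(e/\zeta)/n$.

Write rms for the root mean square over bags. Convexity, Minkowski's inequality, and Lemma 1 with $\Phi(x,v)=(v-a_0(x))^2$ give

$$\begin{aligned}\|\hat a-a_0\|_2&\le\operatorname*{rms}_T\|a_T-a_0\|_2\le\operatorname*{rms}_T\|a_T-a_0\|_{I\setminus T}+\eta\\&=\operatorname*{rms}_U\|\gamma_U-a_0\|_U+\eta\\&\le\operatorname*{rms}_U\|\tilde a-a_0\|_U+\frac{2M}{\sqrt n}+\eta\le\|\tilde a-a_0\|_2+\frac{2M}{\sqrt n}+2\eta.\end{aligned}$$

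The term $2M/\sqrt n$ accounts for the bad bags. ∎

### A.4 Proof of Theorem 5

Write $\mathcal R_Q(r)$ for $\mathcal R_n(r;\mathcal H)$ when $W\sim Q$. It is nondecreasing, and $\mathcal R_Q(r)/r$ is nonincreasing. Hence $\mathcal R_Q(r)\le\bar\delta_n\max\{r,\bar\delta_n\}$.

Fix $w_*$ at which some $h\in\mathcal H$ exceeds $1/2$. For the point mass at $w_*$ and $r\le1/2$,

$$\mathcal R_Q(r)=r\,\mathbb E\Big|\frac1n\sum_i\sigma_i\Big|\ge\frac r{\sqrt{3n}}.$$

So $\bar\delta_n^2\ge1/(3n)$.

**Upper bound.** Assumption 1 holds with $M=4$, and $|a_0|\le4$. If $\|f\|_2\le r$, then $f(0,\cdot)$ and $f(1,\cdot)$ have $L_2(Q)$ norm at most $2r$. Splitting by treatment arm bounds both complexities in (4), at radius $r$, by $2\mathcal R_Q(2r)$. So (4) holds with $\delta_n=4\bar\delta_n$. Integrate Theorem 2(b) over $\zeta$.

**A lower bound of order $1/n$.** Let $W=w_*$, and let the propensity $\pi$ be $1/2$ or $1/2+\eta$, with $\eta=1/(8\sqrt n)$. By Pinsker's inequality the two sample laws are within total variation $1/2$. The two values of $1/\pi$ differ by at least $2\eta$.

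So under one of the laws, w.p. at least $1/4$, we have $|1-\pi\hat a(1,w_*)|\ge\eta/2$. A test with $f(0,\cdot)=0$ and $f(1,w_*)=\pm\eta$ then gives $\|\hat a-a_0\|_{\mathcal F}^2\ge\eta^2/4$. This proves the lower bound when $\bar\delta_n<4/\sqrt n$.

**A prior for the remaining case.** Put $r=\bar\delta_n/2\ge2/\sqrt n$, and choose $Q$ whose critical radius exceeds $r$. Then $r^2<\mathcal R_Q(r)\le4r^2$. Let $\mathcal H_r=\{h\in\mathcal H:Qh^2\le r^2\}$.

Draw points $w_{i,s}$ independently from $Q$, for $i\le2n$ and $s=\pm1$, and draw independent uniform signs $\sigma_i$. Given these, generate each observation as follows:

- Draw $i$ and $D$ uniformly and independently.
- Draw $s$ with probability $1/2$ if $D=1$, and $(1+s\sigma_i/2)/2$ if $D=0$.
- Set $W=w_{i,s}$.

Since $\Pr(D=1\mid i,s)\in\{2/5,2/3\}$, this law is in $\mathcal P$, even if some points coincide.

Let $\hat Q$ be the empirical measure of the $4n$ points, and let $f_h(d,w)=d\,h(w)$. Then $\|f_h\|_2^2=\frac12\hat Qh^2$, and

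$$\langle a_0-\hat a,f_h\rangle=\hat Qh-\tfrac12\hat Q[\hat a(1,\cdot)h]+\frac1{16n}\sum_{i=1}^{2n}\sigma_i\big(h(w_{i,1})-h(w_{i,-1})\big).$$

**Unseen signs.** Let $I_0$ be the first $n$ indices $i$ that the sample misses. It is independent of the points $w_{i,s}$. Condition on these points, the sampled triples $(i,D,s)$, any randomization in $\hat a$, and the signs outside $I_0$. The signs in $I_0$ remain independent and uniform.

For any seminorm, fixed $\Lambda$ and symmetric random $\xi$, we have $\mathbb E\|\Lambda+\xi\|\ge\mathbb E\|\xi\|$. Applying this, and then Jensen's inequality over the $w_{i,-1}$, gives

$$\mathbb E\sup_{h\in\mathcal H_r}|\langle a_0-\hat a,f_h\rangle|\ge\frac1{16}\,\mathbb E\sup_{h\in\mathcal H_r}\Big|\frac1n\sum_{i\in I_0}\sigma_i\big(h(w_{i,1})-Qh\big)\Big|\ge\frac{\mathcal R_Q(r)-r/\sqrt n}{16}\ge\frac{r^2}{32}.$$

Symmetrization and contraction on four blocks of $n$ points give

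$$\mathbb E\sup_{h\in\mathcal H_r}\hat Qh^2\le r^2+8\mathcal R_Q(r)\le33r^2.$$

Testing with $\pm tf_h$, the Bayes risk is at least $tr^2/32-33t^2r^2/8$. Take $t=1/264$. ∎

### A.5 Proof of Theorem 6

**Construction.** Let $q=(r/4)^{2p/(p+1)}\le1/4$ and $\kappa=q^{1-1/p}$. Then $q\le\kappa\le1$ and $q/\sqrt\kappa=r/4$. The domain consists of a point $0$ and the pairs $(i,s)$ with $i\le2n$ and $s=\pm1$. For a sign vector $\sigma$, set

$$P_\sigma(0)=1-q,\qquad P_\sigma(i,s)=\frac{q(1+s\sigma_i/2)}{4n},\qquad m(z;f)=\frac\kappa{4n}\sum_{i,s}f(i,s).$$

The representer vanishes at $0$ and is at most $2q^{-1/p}$ elsewhere, so $\|a_0\|_p\le2$. Let

$$\mathcal F=\big\{f:\ |f(0)|\le\sqrt\kappa,\ \ |f(i,s)|\le|f(0)|/\sqrt\kappa\ \text{ for all }i,s\big\}.$$

Since $m$ is nonrandom, Assumption 1 holds with $M=2$ by Cauchy–Schwarz. If $\|f\|_2\le r$, then $|f(0)|\le2r$. Therefore

$$\mathcal R_n(r;\mathcal F)\le2r/\sqrt n+2rq/\sqrt\kappa\le r^2.$$

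The second complexity in (4) is at most $2r/\sqrt n\le2r^2$.

**Risk.** Give $\sigma$ the uniform prior. Put $e=a_0-\hat a$ and $v_{i,s}=q\,\hat a(i,s)/\kappa$, and define

$$H:=\sum_{i,s}P_\sigma(i,s)|e(i,s)|=\frac\kappa{4n}\sum_{i,s}\big|1-v_{i,s}(1+s\sigma_i/2)\big|.$$

At least $n$ indices $i$ are unsampled, and their signs are uniform given the data. For every real $v$, we have $\frac12(|1-v/2|+|1-3v/2|)\ge\frac13$. Hence $\mathbb EH\ge\kappa/6$.

Choose $f$ with the signs of $e$, with $|f(0)|=\sqrt\kappa/6$ and $|f(i,s)|=1/6$. Then $\langle e,f\rangle\ge H/6$ and $\|f\|_2^2\le\kappa/18$. It follows that

$$\mathbb E\|e\|_{\mathcal F}^2\ge\kappa/72\ge c\,r^{2(p-1)/(p+1)}.\qquad∎$$

### A.6 Proof of Proposition 7

**Part (a).** On $\{0,1\}$, let $\phi(0)=n^{-1/2}$ and $\phi(1)=1$. Take $\mathcal F=\{t\phi:|t|\le1\}$ and $m(z;f)=f(0)$. The two laws have $P_0(1)=0$ and $P_1(1)=1/n$. The representer is $1\{x=0\}/P_j(0)\le2$, and Assumption 1 holds with $M=2$. The complexities in (4) at radius $r$ are at most $r/\sqrt n$ and $2r/\sqrt n$, so $\delta_n=n^{-1/2}$ qualifies.

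Write $\hat a=y\sqrt n\,\phi$. Then $\sqrt n\langle a_0-\hat a,\phi\rangle$ equals $1-y$ under $P_0$, and $1-(2-1/n)y$ under $P_1$. For every $y$, one of these has absolute value at least $1/5$.

The all-zero sample has probability at least $1/4$ under both laws. So even for a randomized estimator, under one law and w.p. at least $1/8$,

$$\|\hat a-a_0\|_{\mathcal F}^2\ge\frac1{5\sqrt n}-\frac1{2n}\ge\frac1{10\sqrt n}.$$

**Part (b).** Let $X$ be uniform on $N$ points, where $N\in[\sqrt n,2\sqrt n)$ is a power of two. Let $\mathcal F$ consist of the multiples $t\chi_j$, $|t|\le1$, of the rows of a Hadamard matrix. Take $m(Z;f)=Yf(X)$ with $Y=a_0(X)\in\{\pm1\}$. The sub-Gaussian maximal inequality gives (4) with $\delta_n=\sqrt{2\log(2N)/n}$.

If $\epsilon>1/(8\sqrt N)$, we are done. Otherwise, (3) and Parseval's identity show that every sign function has an element of $\mathcal A$ within $\ell_2$ distance $2\epsilon\sqrt N\le1/4$.

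Let $\xi(x)=\frac Nn\sum_i\sigma_i1\{X_i=x\}$, so that $\frac1n\sum_i\sigma_ia(X_i)=\langle a,\xi\rangle$. We have $\mathbb E\xi(x)^2=N/n$ and $\mathbb E\xi(x)^4\le4(N/n)^2$. Hölder's inequality gives $\mathbb E|\xi(x)|\ge\frac12\sqrt{N/n}$. Choosing $a\in\mathcal A$ close to the sign of $\xi$,

$$\mathcal R_n(\infty;\mathcal A)\ge\mathbb E\|\xi\|_1-\tfrac14\mathbb E\|\xi\|_2\ge\tfrac14\sqrt{N/n}\ge\tfrac14n^{-1/4}.\qquad∎$$

## B Proofs from Sections 5 and 6

### B.1 Proof of Proposition 9

Given the data, the sampled $a_T$ are i.i.d. elements of $L_2$ with mean $\hat a$ and norm at most $M$. Thus $\mathbb E\|\hat a_B-\hat a\|_2\le M/\sqrt B$. Changing one bag changes this norm by at most $2M/B$, so the bounded differences inequality gives the first claim.

For the second claim, use the triangle inequality in $\ell_2$ together with

$$\|e+e'\|_{\mathcal F}^2\le2\|e\|_{\mathcal F}^2+2\|e'\|_2^2.$$

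The latter follows by adding $\langle e,f\rangle-\frac18\|f\|_2^2\le2\|e\|_{\mathcal F}^2$, obtained by testing with $f/2$, to $\langle e',f\rangle-\frac18\|f\|_2^2\le2\|e'\|_2^2$. ∎

### B.2 Proof of Corollary 10

Each summand of $\hat\theta$ has conditional second moment at most $CM^2$. The conditional bias is $\langle a_0-\hat a,\hat g-g_0\rangle$.

For any $g\in\mathcal G$ we have $\hat g-g\in\mathcal F$. Theorem 4, (3) and Cauchy–Schwarz bound the absolute bias by

$$C\big(\sqrt\tau\,\|\hat g-g\|_2+\tau\big)+\rho\|g-g_0\|_2.$$

Let $\|g-g_0\|_2$ tend to $\epsilon_g$, and use $\epsilon_g\le\|\hat g-g_0\|_2$. This gives (5).

The estimated and true summands differ by

$$m(Z;\hat g-g_0)-\hat a\,(\hat g-g_0)+(\hat a-a_0)(Y-g_0).$$

The conditional $\ell_2$ norm of this difference is at most $2M\|\hat g-g_0\|_2+2\|\hat a-a_0\|_2$, which is $o_p(1)$ by Theorem 4. Its centered average is therefore $o_p(\ell^{-1/2})$ by Chebyshev's inequality. The central limit theorem for the true summands completes the proof. ∎

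### B.3 Proof of Proposition 11

Let $W$ be uniform on $\{\pm1\}^N$ and let $Y\in\{\pm1\}$. Set $\alpha=\frac18\sqrt{\log N/n}$ and $\beta=\frac18\sqrt{\log N/\ell}$. Under $P_0$, the propensity is $1/2$ and the regression is zero. Under $P_j$, for $1\le j\le N$, they are

$$\pi_j(w)=(1+\alpha w_j)/2,\qquad g_j(d,w)=\beta d\,(w_j-\alpha).$$

Take $\mathcal G=\{0,g_1,\dots,g_N\}$. The ATE is $0$ under $P_0$ and $-\alpha\beta$ under every $P_j$.

The likelihood ratio of one labeled observation is

$$\Lambda_j=\big(1+\alpha(2D-1)W_j\big)\big(1+Yg_j(D,W)\big).$$

For an unlabeled observation it is the first factor. In both cases $\mathbb E_0[\Lambda_j\mid D,Y]=1$, because $\mathbb EW_j=0$ and $\mathbb E[(1+\alpha W_j)(W_j-\alpha)]=0$. Under $P_0$, distinct $\Lambda_j$ are independent given $(D,Y)$, so $\mathbb E_0[\Lambda_j\Lambda_{j'}]=1$ for $j\ne j'$.

The second moment $\mathbb E_0\Lambda_j^2$ is at most $(1+\alpha^2)(1+4\beta^2)$ for a labeled observation, and equals $1+\alpha^2$ for an unlabeled one. The uniform mixture of the $N$ sample laws therefore has chi-squared divergence from the null at most

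$$\frac{\exp\big((n+\ell)\alpha^2+4\ell\beta^2\big)-1}N\le\frac{\sqrt N-1}N\le\frac14.$$

Its total variation distance from the null is then at most $1/4$. So every estimator has error at least $\alpha\beta/2=\log N/(128\sqrt{n\ell})$, w.p. at least $3/8$, under $P_0$ or some $P_j$. ∎
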